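# Ranking Repairs Before the Disaster: Tight Bounds for Component Importance Measures in Radial Distribution Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

After a natural disaster, crews must repair the damaged lines of a distribution network in an order that keeps the total weighted outage time small. For radial networks, Tan et al. gave a dispatch rule that always selects the available line with the largest $\rho$-factor. It is optimal for one crew and within a factor $2-\frac1m$ for $m$ crews. They interpret the $\rho$-factors as component importance measures, but these factors depend on the complete damage pattern. We study what the same rule can guarantee when the lines are ranked before the disaster, using only the topology, the weights and the repair times. For networks with at most $n$ lines and depth at most $h$, the best worst-case ratio of a deterministic ranking is $\Theta(1+\min\{n^{1/3},\sqrt{n/m},\sqrt h\})$. If the ranking may be drawn at random, independently of the damage, the best worst-case expected ratio is exactly $\pi=3.14159\ldots$ for one or two crews. For more crews it lies between $\pi$ and $\pi+1-\frac2m$, and it tends to $\pi+1$. The randomized guarantees are attained by multiplying each line's ratio of downstream weight to repair time by an independent exponential variable.

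## Keywords

Electricity distribution network, Post-disaster repair, Soft precedence constraints, Component importance measure, Dispatch rule, Lower bounds, Randomized algorithms

## 1 Introduction

A hurricane or an ice storm can bring down many lines of a distribution network at once. A customer stays without power until every damaged line between it and the source has been repaired, so the order of the repairs has a large effect on the harm done. Tan et al. [1] model this as a parallel machine problem with soft precedence constraints. Building on Horn [2], they give each damaged line a $\rho$-factor and send each free crew to the available line with the largest one. This rule is a $(2-\frac1m)$-approximation for $m$ crews. It also resembles the priority lists that utilities use [3], and the $\rho$-factor is proposed in [1] as a component importance measure.

However, the $\rho$-factor of a line depends on all the damage downstream of it. That damage is hard to observe, because an upstream fault masks the faults behind it. A measure that could be tabulated in advance would need no complete damage survey and no recomputation. This paper asks how much of the guarantee in [1] such a measure can retain.

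This question differs from two well-studied ones. In universal optimization, one order is fixed and then restricted to whichever subset of the input appears [4, 5]. Here the fixed order is applied through a dispatch rule that also respects the topology, and Section 6 shows that this difference matters greatly. In non-clairvoyant scheduling, job lengths are unknown, but the scheduler may preempt and may react to the work done so far. The optimal single machine ratio is then $2$ [6], and round robin weighted by downstream weight also copes with precedence constraints [7, 8]. A fixed ranking cannot react in this way. Later work on the repair problem treats partial automation [9], random repair times [10] and, under the name expanding search, a single crew in a meshed network [11]. We know of no earlier bounds for rankings that are independent of the set of damaged lines.

We prove two lower bounds and give rankings that match them.

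* Deterministic rankings lose a factor $\Theta(1+\min\{n^{1/3},\sqrt{n/m},\sqrt h\})$ in the worst case, for $n$ lines, depth $h$ and $m$ crews (Theorem 1). With one crew, precomputed $\rho$-factors can lose $\Omega(\sqrt n)$, while a new measure attains $O(n^{1/3})$.
* For any number of crews, no randomized ranking guarantees an expected ratio below $\pi$ on all radial networks, and the bound rises to $\pi+1$ as $m\to\infty$ (Theorem 3). One simple ranking attains $\pi$ for $m\le2$ and $\pi+1-\frac2m$ for larger $m$ (Theorem 2).

Section 2 states the model and bounds the minimal harm from below. Section 3 treats deterministic rankings. Sections 4 and 5 prove the randomized upper and lower bounds. Section 6 discusses the assumptions, and Section 7 concludes.

## 2 Problem formulation

We use the model of [1]. The network is a tree rooted at the source, with a set $L$ of $n$ lines. We identify each line with the node at its downstream end. Let $P_v$ be the set of lines on the path from the source to $v$, including $v$, and let $h=\max_v|P_v|$ be the depth. Node $v$ has a weight $w_v\ge0$, which is positive if $v$ is a leaf. The *downstream weight* of line $l$ is
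$$W_l=\sum_{v:\ l\in P_v}w_v>0 .$$
If line $l$ is damaged, its repair occupies one crew for a known time $p_l>0$. Travel times are ignored. For a quantity $g$ defined on lines, $g(B)$ denotes its sum over the set $B$.

A disaster damages a set $D\subseteq L$. Given a non-preemptive schedule with completion times $C_l$, node $v$ is energized at time $E_v=\max_{l\in D\cap P_v}C_l$, where an empty maximum is $0$. The *harm* is $\sum_vw_vE_v$. Let $H^{m,*}$ be the minimal harm with $m$ identical crews when $D$ is known. With unlimited crews the minimal harm is
$$H^{\infty,*}=\sum_vw_vE_v^\infty,\qquad E_v^\infty=\max_{l\in D\cap P_v}p_l .$$

### 2.1 Rankings and the dispatch rule

A *ranking* is a total order on $L$. It may depend on the network, the weights, the repair times and $m$, but not on $D$. It replaces the $\rho$-factors in the multi-crew dispatch rule of [1].

> **Algorithm 1 (dispatch rule).** *Call a damaged line a candidate if it is unassigned and all damaged lines upstream of it have been assigned. Each crew that becomes free is assigned the highest ranked candidate.*

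For a given ranking, the sequence of assignments does not depend on $m$. Let $H^m$ denote the resulting harm. A ranking has *ratio* at most $c$ if $H^m\le cH^{m,*}$ for every $D$. A random ranking has ratio at most $c$ if $\mathbb E\,H^m\le cH^{m,*}$ for every fixed $D$.

Let $\mathrm{Det}(n,h,m)$ be the supremum of the best deterministic ratio over networks with at most $n$ lines and depth at most $h$. Let $\mathrm{Rand}(m)$ be the supremum of the best randomized ratio over all networks.

Our examples are built from *feeders*. A feeder is a path attached to the source. Unless stated otherwise, its lines have unit repair times, its last node has weight $1$, and its other nodes have weight $0$.

### 2.2 Bounds on the harm

The first proposition is the conversion argument of [1, Propositions 4–6], which does not need the single crew sequence to be optimal.

**Proposition 1.** *For every ranking and every $D$,*
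$$H^m\le\frac1mH^1+\frac{m-1}mH^{\infty,*},\qquad H^{1,*}\le mH^{m,*},\qquad H^{\infty,*}\le H^{m,*}.$$

*Proof.* Let $C_l^1$ be the completion time of $l$ with one crew. With $m$ crews, every crew is busy with earlier lines until $l$ starts. So $l$ is completed by time $(C_l^1-p_l)/m+p_l$. Maximizing over $D\cap P_v$ and summing gives the first inequality. For the second, let one crew follow the completion order of an optimal $m$-crew schedule. This multiplies each completion time by at most $m$. The third follows from $C_l\ge p_l$. ∎

Next we share the repair time of each line among its downstream nodes in proportion to their weights, as the round robin algorithms of [7, 8] do. Put $z_l=p_l/W_l$ for $l\in D$ and $z_l=0$ otherwise. Then
$$p(B)=\sum_uw_u\,z(B\cap P_u)\qquad\text{for all }B\subseteq D.\tag{1}$$
Define $x_v=z(P_v)$, $c_{uv}=z(P_u\cap P_v)$ and $A(t)=w(\{v:x_v\ge t\})$. With sums over all ordered pairs, let
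$$\Gamma=\sum_{u,v}w_uw_v\min\{x_u,x_v\}=\int_0^\infty A(t)^2\,dt,\qquad \Delta=\sum_{u,v}w_uw_vc_{uv}.$$

**Proposition 2.** $\Gamma+\Delta\le2H^{1,*}$ *and* $\Delta\ge H^{\infty,*}$.

*Proof.* In an optimal single crew schedule, let $B_v$ be the set of lines repaired by time $E_v$. Since $E_v\ge p(B_v)$, eqn. (1) gives
$$2H^{1,*}\ge\sum_{u,v}w_uw_v\big[z(B_v\cap P_u)+z(B_u\cap P_v)\big].$$
If $E_u\le E_v$, the first term in the bracket equals $x_u$ and the second is at least $c_{uv}$. The other case is symmetric. This proves the first claim. For the second,
$$\Delta=\sum_lz_lW_l^2=\sum_{l\in D}p_lW_l=\sum_vw_v\,p(D\cap P_v)\ge H^{\infty,*}.\qquad∎$$

## 3 Deterministic rankings

### 3.1 A lower bound

**Proposition 3.** *For all integers $R\ge2$ and $m\ge1$, there is a network with unit repair times, depth $R^2$ and at most $mR^2+R^3$ lines on which every ranking has ratio at least $(R-1)/3$.*

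*Proof.* Let $k=\lceil m/R\rceil$ and take $N=kR\ge m$ feeders of $R^2$ lines each. There are $kR^3\le mR^2+R^3$ lines in all.

Given a ranking, mark the lowest ranked line of each feeder. Call *heavy* the $k$ feeders whose marked lines are ranked highest. Damage all lines of the heavy feeders, and only the marked line of each other feeder.

The $NR$ lines of the heavy feeders outrank all other damaged lines, so they are assigned first. Hence
$$H^m\ge(N-k)\frac{NR}m=\frac{N^2(R-1)}m .$$
If the $N-k$ isolated faults are repaired first instead, they are finished by time $\lceil N/m\rceil\le2N/m$. All the work is finished by time $N(R+2)/m$. Therefore
$$H^{m,*}\le(N-k)\frac{2N}m+k\,\frac{N(R+2)}m=\frac{3N^2}m.\qquad∎$$

### 3.2 Three importance measures and their bounds

We first spread the weights upstream. Call a set of lines *closed* if it contains every line upstream of each of its members. Start from $L_0=\emptyset$. While $L_{j-1}\ne L$, choose a closed set $L_j\supsetneq L_{j-1}$ that maximizes the average weight of the block $Q_j=L_j\setminus L_{j-1}$, and put
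$$\sigma_l=w(Q_j)/|Q_j|\qquad\text{for }l\in Q_j .$$
This is Sidney's decomposition [12] of the fully damaged network with unit repair times. Each block can be taken to be the $\rho$-maximal tree of the candidate with the largest $\rho$-factor in that instance. So the algorithms described in [1] compute $\sigma$ in polynomial time.

**Proposition 4.**

*(a) The values $\sigma_l$ are positive and do not increase downstream.*

*(b) $\sum_vw_v/\sigma_v=n$.*

*(c) If $L\setminus F$ is closed, then $\sigma(F)\le w(F)$.*

*Proof.* The average weight of $Q_j$ is at least that of $L\setminus L_{j-1}$, which contains a leaf. It is also at least that of $Q_{j+1}$, since otherwise $L_{j+1}$ would have been a better choice than $L_j$. This gives (a). Each block contributes $|Q_j|$ to the sum in (b).

For (c), the set $L_{j-1}\cup(Q_j\setminus F)$ is closed, so $w(Q_j\setminus F)\le\sigma(Q_j\setminus F)$. Since $w(Q_j)=\sigma(Q_j)$, we get $\sigma(Q_j\cap F)\le w(Q_j\cap F)$. Now sum over $j$. ∎

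> **Algorithm 2 (deterministic importance measures).** *Rank the lines by decreasing $\alpha_l/p_l$, breaking ties arbitrarily. Use one of the choices (i) $\alpha_l=\sigma_lW_l$, (ii) $\alpha_l=W_l$, or (iii) $\alpha_l=\sigma_l$.*

**Proposition 5.** *For every $D$, the three choices satisfy, respectively,*
$$H^1\le\tfrac32(4n)^{1/3}H^{1,*},\qquad H^1\le2\sqrt{2h}\,H^{1,*},\qquad H^1\le2\sqrt{nH^{1,*}H^{\infty,*}}.$$

*Proof.* Fix an optimal single crew schedule. For $l\in D$, let $F_l$ be the set of nodes without power while this schedule repairs $l$, and let $U_l=w(F_l)$. Then
$$H^{1,*}=\sum_{l\in D}p_lU_l.\tag{2}$$
The sets $F_l$ are nested, their complements are closed, and $l\in F_l$. For $y>0$ let $D(y)=\{l\in D:U_l\le y\}$. If this set is nonempty, then it and everything downstream of it lie in a single set $F_l$ of weight at most $y$. By Proposition 4(c), and because each node is downstream of at most $h$ lines,
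$$\sum_{l\in D(y)}\sigma_lW_l\le y^2,\qquad\sum_{l\in D(y)}W_l\le hy,\qquad\sum_{l\in D(y)}\sigma_l\le y.\tag{3}$$

Now let $E_v$ refer to Algorithm 1 with one crew. Only nodes with $w_v>0$ and $x_v>0$ contribute to the harm, and below $v$ ranges over these nodes. Let $\tau_v=\max_{l\in D\cap P_v}p_l/\alpha_l$. Until $v$ is energized there is a candidate on $P_v$ at every assignment, so every line assigned has $p_l\le\tau_v\alpha_l$. Thus, for every $y>0$,
$$E_v\le p\big(D\setminus D(y)\big)+\tau_v\,\alpha\big(D(y)\big).\tag{4}$$
By Proposition 4(a), $\tau_v$ is at most $x_v/\sigma_v$, $x_v$ and $E_v^\infty/\sigma_v$ in the three cases.

*Choices (i) and (ii).* For a parameter $\lambda>0$, apply eqn. (4) with $y=A(x_v)/\lambda$. For any $t>0$, the nodes with $A(x_v)<t$ have total weight less than $t$, as one sees by considering the one with the smallest $x_v$. By eqn. (2), the first terms of eqn. (4) therefore contribute
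$$\sum_{l\in D}p_l\;w\big(\{v:A(x_v)<\lambda U_l\}\big)\le\lambda H^{1,*}$$
to the harm.

For choice (i), note that $x_vA(x_v)^2\le\Gamma$. By eqn. (3) and Propositions 2 and 4(b), the second terms contribute at most
$$\frac1{\lambda^2}\sum_v\frac{w_v}{\sigma_v}\,x_vA(x_v)^2\le\frac{2n}{\lambda^2}H^{1,*}.$$
Take $\lambda=(4n)^{1/3}$. For choice (ii), they contribute at most
$$\frac h\lambda\sum_vw_vx_vA(x_v)\le\frac h\lambda\,\Gamma\le\frac{2h}\lambda H^{1,*}.$$
Take $\lambda=\sqrt{2h}$.

*Choice (iii).* Eqns. (2)–(4) give $E_v\le H^{1,*}/y+yE_v^\infty/\sigma_v$. Minimizing over $y$ gives $E_v\le2\sqrt{H^{1,*}E_v^\infty/\sigma_v}$. By the Cauchy–Schwarz inequality,
$$H^1\le2\sqrt{H^{1,*}}\Big(\sum_vw_vE_v^\infty\Big)^{1/2}\Big(\sum_v\frac{w_v}{\sigma_v}\Big)^{1/2}\le2\sqrt{nH^{1,*}H^{\infty,*}}.\qquad∎$$

**Theorem 1.** *Let $\mu=\min\{n^{1/3},\sqrt{n/m},\sqrt h\}$. Then*
$$\max\{1,\mu/8\}\le\mathrm{Det}(n,h,m)\le1+3\mu .$$

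*Proof.* By Propositions 1 and 5, the three rankings have ratios at most $1+3n^{1/3}$, $1+3\sqrt h$ and $1+2\sqrt{n/m}$. Use the one with the smallest bound.

The lower bound is trivial if $\mu\le8$. Otherwise let $R=\lfloor\mu/\sqrt2\rfloor$. Then $R^2\le h$ and $mR^2+R^3\le n$, and Proposition 3 gives a ratio of at least $(\mu/\sqrt2-2)/3\ge\mu/8$. ∎

### 3.3 Comparison with $\rho$-factors and industry practices

The two utility policies discussed in [1] favor the lines that restore the most customers, either in total or per unit of repair time. Their natural pre-disaster versions rank by $W_l$ and by $W_l/p_l$. A third natural choice is to rank by the $\rho$-factors of the fully damaged network. All three can lose a factor $\Omega(\sqrt n)$ with one crew.

To see this, take $R\ge2$ feeders of one line each, and one long feeder of $R^2$ lines whose last node has weight $\omega$.

* Let $\omega=2$ and damage every line. The first two rankings start with the long feeder and incur harm at least $R^3$. Starting with the short feeders costs at most $4R^2$.
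* Let $\omega=R^2-1$. The first line of the long feeder has $\rho$-factor less than $1$, so it is ranked below the short feeders. Damage this line and the short feeders. The harm is at least $(R^2-1)(R+1)$, while repairing this line first costs at most $(2R-1)(R+1)$.

Since $n=R^2+R$, the ratio is $\Omega(\sqrt n)$ in both cases. The measure $\sigma_lW_l/p_l$ is thus polynomially better than all three in the worst case.

## 4 A randomized importance measure

In Proposition 3, the crews lose their time on badly damaged feeders. With a random ranking, a long run of damaged lines is likely to contain a low ranked line, which diverts the crews elsewhere. Exponential variables calibrate this effect, because their minimum estimates the sum of their rates. The same property underlies Cohen's size estimators [13].

> **Algorithm 3 (randomized importance measure).** *Draw independent exponential variables $\xi_l$ of mean $1$, one for each line. Rank the lines by decreasing $I_l=\xi_lW_l/p_l$.*

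For $a\ge0$ and $b>0$ define
$$\psi(a,b)=b\ln\Big(1+\frac ab\Big)=\int_0^a\frac b{b+s}\,ds=\int_0^a\!\!\int_0^b\frac s{(s+t)^2}\,dt\,ds,\tag{5}$$
and let $\psi(a,0)=0$. This function is concave and homogeneous of degree one, hence superadditive. In particular,
$$\psi(a+c,b+c)\ge\psi(a,b)+c\ln2\qquad\text{for }c\ge0.\tag{6}$$

**Proposition 6.** *Use the ranking of Algorithm 3 with one crew, and let $B_v$ be the set of lines repaired by time $E_v$. For all nodes $u$ and $v$,*
$$\mathbb E\,z(B_v\cap P_u)\le(1-\ln2)\,c_{uv}+\psi(x_u,x_v).$$

*Proof.* The lines of $P_u\cap P_v$ contribute exactly $c_{uv}$. Consider a damaged line $l\in P_u\setminus P_v$, and let
$$V=D\cap(P_l\setminus P_v),\qquad V'=D\cap(P_v\setminus P_l).$$
These sets are disjoint, with $z(V)=x_l-c_{uv}>0$ and $z(V')=x_v-c_{uv}$.

Suppose that $l\in B_v$, and let $f$ be the lowest ranked line of $V$. Line $f$ is assigned no later than $l$, so $P_v$ still has an unassigned damaged line at that moment. The most upstream such line is a candidate. It belongs to $V'$, because the damaged lines of $P_l\cap P_v$ are upstream of $f$ and have been assigned. Since $f$ was preferred to it, $V'\neq\emptyset$ and, almost surely, $\min_VI>\min_{V'}I$.

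For nonempty $V'$, these two minima are independent exponential variables with rates $z(V)$ and $z(V')$. So in all cases
$$\Pr(l\in B_v)\le\frac{x_v-c_{uv}}{(x_v-c_{uv})+(x_l-c_{uv})}.$$
As $l$ runs down the damaged lines of $P_u\setminus P_v$, the numbers $x_l-c_{uv}$ are the right endpoints of consecutive intervals of lengths $z_l$, which cover $[0,x_u-c_{uv}]$. The single integral in eqn. (5) has a decreasing integrand, so
$$\sum_{l\in P_u\setminus P_v}z_l\Pr(l\in B_v)\le\psi(x_u-c_{uv},\,x_v-c_{uv}).$$
Eqn. (6) completes the proof. ∎

We combine these pairwise bounds by Hilbert's inequality [14, Theorem 316]: for every square integrable $A\ge0$,
$$\int_0^\infty\!\!\int_0^\infty\frac{A(s)A(t)}{s+t}\,ds\,dt\le\pi\int_0^\infty A(t)^2\,dt .$$
Norms of scale-invariant kernels play a similar role in the analysis of kill-and-restart scheduling [15].

**Theorem 2.** *On every radial network, the ranking of Algorithm 3 has ratio at most $\pi$ for $m=1$ and at most $\pi+1-\frac2m$ for every $m\ge2$.*

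*Proof.* The single crew is never idle, so $E_v=p(B_v)$. By eqns. (1) and (5) and Proposition 6,
$$\mathbb E\,H^1\le(1-\ln2)\Delta+\int_0^\infty\!\!\int_0^\infty\frac{s\,A(s)A(t)}{(s+t)^2}\,ds\,dt .$$
By symmetry in $s$ and $t$, the kernel may be replaced by $\frac1{2(s+t)}$. Hilbert's inequality then bounds the integral by $\frac\pi2\Gamma$. Since $\frac\pi2-1+\ln2>1$, Proposition 2 yields
$$\mathbb E\,H^1\le\frac\pi2(\Gamma+\Delta)-\Delta\le\pi H^{1,*}-H^{\infty,*}.$$
This settles $m=1$. For $m\ge2$, Proposition 1 gives
$$\mathbb E\,H^m\le\frac\pi mH^{1,*}+\frac{m-2}mH^{\infty,*}\le\Big(\pi+1-\frac2m\Big)H^{m,*}.\qquad∎$$

## 5 A lower bound for randomized rankings

Following Yao's method [16], we construct a random damage set on which every deterministic ranking does badly. The positions of the faults make every ranking resemble a random one locally. The number of faults has a heavy tail, which makes every decision about how long to stay on a feeder costly.

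### 5.1 The network and the damage

Fix $m\ge1$ and integers $M\ge100$ and $N\ge2$. Put $b=mM$ and $K=(2Mb)^2$. The network consists of $N$ feeders with $b^K$ lines each. Let $a_k=\binom{2k}k4^{-k}$. This sequence is decreasing, and it satisfies the standard relations
$$\sum_{k\ge0}a_ky^k=(1-y)^{-1/2}\quad(0\le y<1),\qquad a_k^2\le\frac1{\pi k}\quad(k\ge1).\tag{7}$$
The feeders are damaged independently, each as follows.

1. Choose $j$ uniformly from $\{0,\dots,K-1\}$. Cut the feeder into $b^j$ equal consecutive segments and choose one uniformly.
2. Cut this segment into $b$ equal consecutive parts. Choose one line uniformly and independently from each part. Call these lines $Y_1,\dots,Y_b$, in downstream order.
3. Independently draw $X\in\{1,\dots,M\}$ with $\Pr(X>k)=a_k$ for $0\le k<M$. Damage the lines $Y_1,\dots,Y_{mX}$.

The law of $X$ is a truncated Sibuya distribution [17]. The random scale in step 1, and the telescoping argument below, come from work on predicting adversarial sequences [18, 19].

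**Proposition 7.** *For every feeder and every fixed set $T$ of lines, there is a random variable $\theta\in[0,1]$ such that, for all $1\le k\le b$,*
$$\big|\Pr(Y_1,\dots,Y_k\in T)-\mathbb E\,\theta^k\big|\le\frac1{2M}.$$

*Proof.* Let $\theta$ be the fraction of the chosen segment that lies in $T$, and let $\theta_i$ be the corresponding fraction of its $i$th part. The probability in question equals $\mathbb E\,\theta_1\cdots\theta_k$, and
$$|\theta_1\cdots\theta_k-\theta^k|\le\sum_{i=1}^b|\theta_i-\theta| .$$
Let $e_j\in[0,1]$ be the mean of the squared fractions over the $b^j$ segments at level $j$. Since $\theta$ is the mean of the $\theta_i$, the conditional expectation of $\frac1b\sum_i(\theta_i-\theta)^2$ given $j$ is $e_{j+1}-e_j$. These differences telescope, so the unconditional expectation is at most $1/K$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{i=1}^b|\theta_i-\theta|\le\frac b{\sqrt K}=\frac1{2M}.\qquad∎$$

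### 5.2 The trade-off on a single feeder

For a fixed set $T$ of lines, let
$$B(T)=\{l\in D:D\cap P_l\subseteq T\}.$$
These are the repairs that can be assigned without assigning any line outside $T$. For a given feeder, let $q$ be $1/m$ times the expected number of its lines in $B(T)$. Let $s$ be the probability that it has a damaged line outside $T$. Put
$$\eta=1-\frac1M,\qquad\Lambda=\frac12\sqrt{\frac M{\ln M}} .$$
Since $M\ge100$, we have $\eta\Lambda>2$.

**Proposition 8.** *For every feeder, every $T$ and every $0<\lambda\le\Lambda$,*
$$q+\lambda^2s\ge2\eta\lambda-2 .$$

*Proof.* Let $g_k=\Pr(Y_1,\dots,Y_{mk}\in T)$. Counting only complete groups of $m$ lines,
$$q\ge\sum_{k=1}^M\Pr(X\ge k)\,g_k,\qquad s=1-\sum_{k=1}^M\Pr(X=k)\,g_k .$$
Let $f(y)=\sum_{k=0}^{M-1}a_ky^k$. For $y\in[0,1]$,
$$\sum_{k=1}^M\Pr(X\ge k)\,y^k=yf(y),\qquad1-\sum_{k=1}^M\Pr(X=k)\,y^k=(1-y)f(y).$$
The second quantity is at most $1$, so $yf(y)\ge f(y)-1$.

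By Proposition 7, replacing each $g_k$ by $\mathbb E(\theta^m)^k$ changes our bound on $q+\lambda^2s$ by at most $(M+\lambda^2)/(2M)\le1$. Hence
$$q+\lambda^2s\ge\min_{0\le y\le1}f(y)\big(1+\lambda^2(1-y)\big)-2 .$$
It remains to show that the minimum is at least $2\eta\lambda$.

Since $a_{k+M}\le a_k$, eqn. (7) gives $f(y)\ge(1-y^M)(1-y)^{-1/2}$ for $y<1$. Let $y_0=1-(\ln M)/M$. If $y\le y_0$, then $y^M\le1/M$, and the claim follows from $1+\lambda^2(1-y)\ge2\lambda\sqrt{1-y}$. If $y>y_0$, then $f(y)\ge f(y_0)\ge2\eta\Lambda\ge2\eta\lambda$. ∎

### 5.3 Combining the feeders

Let $X_i$ be the value of $X$ on feeder $i$. Let $Z_i$ be the position of the last damaged line of feeder $i$ in the sequence of assignments. Sort the feeders by nondecreasing $X_i$, and let $S_i$ be the sum of these values up to and including feeder $i$. If all $m$ crews treat the feeders in this order, feeder $i$ is restored at time $S_i$.

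**Proposition 9.** *For every $\varepsilon\in(0,1)$ there are $M$ and $N\ge2/\varepsilon$, not depending on $m$, such that every deterministic ranking satisfies*
$$\mathbb E\sum_i\frac{Z_i}m\ge(\pi-\varepsilon)\,\mathbb E\sum_iS_i .$$

*Proof.* For $0\le t\le n$, let $T_t$ consist of the $t$ highest ranked lines. We first show that $B(T_t)$ is an initial part of the sequence of assignments. Suppose that the lines assigned so far form a proper subset of $B(T_t)$. A most upstream unassigned line of $B(T_t)$ is a candidate, so the next line assigned lies in $T_t$. Its damaged upstream lines have been assigned, so they lie in $T_t$ too. Thus the next line belongs to $B(T_t)$.

Let $q_t$ and $s_t$ be the averages of $q$ and $s$ over the $N$ feeders for $T=T_t$. Then $0=q_0\le\dots\le q_n\le M$ and $s_n=0$. The inequality of Proposition 8 is linear, so it holds for these averages. Taking $\lambda=\Lambda$ gives $q_n\ge2\eta\Lambda-2$. Taking $\lambda=(q_t+2)/\eta$ gives
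$$s_t\ge\frac{\eta^2}{q_t+2}\qquad\text{whenever }q_t\le\eta\Lambda-2.\tag{8}$$

The set $B(T_t)\setminus B(T_{t-1})$ lies on the feeder that contains the $t$th ranked line, and it depends only on the damage to that feeder. Its expected size is $mN(q_t-q_{t-1})$. Each of its lines is counted in $Z_i$ for every other feeder $i$ that has a damaged line outside $T_{t-1}$. The number of such feeders is independent of this set and has expectation at least $Ns_{t-1}-1$. Using eqn. (8),
$$
\begin{aligned}
\mathbb E\sum_i\frac{Z_i}m&\ge N^2\sum_{t=1}^n(q_t-q_{t-1})\,s_{t-1}-NM\\
&\ge N^2\int_0^{\eta\Lambda-2}\frac{\eta^2}{q+2}\,dq-NM
=N^2\eta^2\ln\frac{\eta\Lambda}2-NM .
\end{aligned}\tag{9}
$$

On the other hand, $\sum_iS_i=\sum_iX_i+\sum_{i<j}\min\{X_i,X_j\}$. By eqn. (7),
$$\mathbb E\sum_iS_i\le NM+\frac{N^2}2\sum_{k=0}^{M-1}a_k^2\le NM+N^2\,\frac{\ln M+5}{2\pi}.\tag{10}$$
As $M\to\infty$, we have $\eta^2\ln(\eta\Lambda/2)=(\frac12-o(1))\ln M$. So the ratio of the $N^2$ terms in eqns. (9) and (10) tends to $\pi$. Choose $M$ large, and then $N$ large. ∎

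**Theorem 3.** $\mathrm{Rand}(m)\ge\pi$ *for every $m$. Moreover,*
$$\mathrm{Rand}(1)=\mathrm{Rand}(2)=\pi,\qquad\lim_{m\to\infty}\mathrm{Rand}(m)=\pi+1 .$$

*Proof.* Fix $\varepsilon$, and take $M$ and $N$ from Proposition 9. Algorithm 1 restores feeder $i$ at time $\lceil Z_i/m\rceil$, and $H^{m,*}\le\sum_iS_i$. Hence every deterministic ranking satisfies $\mathbb E_DH^m\ge(\pi-\varepsilon)\,\mathbb E_DH^{m,*}$. Averaging this over any random ranking shows that some fixed $D$ has $\mathbb E\,H^m\ge(\pi-\varepsilon)H^{m,*}>0$. Thus $\mathrm{Rand}(m)\ge\pi$, and Theorem 2 gives equality for $m\le2$.

For the limit, let $m>N$. Extend each feeder by $NM$ further lines with repair times $1,2,\dots,NM$, and move its weight to the new last node. Damage the original lines as before. On feeder $i$, also damage the one new line whose repair time is $S_i$.

No new line is upstream of another damaged line. The original lines are therefore assigned in the same relative order as without the extension, and Proposition 9 applies to that order.

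A crew starts at most $t+1$ unit repairs in the interval $[0,t]$. So the new damaged line of feeder $i$ starts no earlier than $Z_i/m-1$. Also $\sum_iS_i\ge N^2/2\ge N/\varepsilon$. Consequently every deterministic ranking satisfies
$$\mathbb E_DH^m\ge\mathbb E\sum_i\Big(\frac{Z_i}m-1+S_i\Big)\ge(\pi+1-2\varepsilon)\,\mathbb E\sum_iS_i .$$

A schedule that knows $D$ can start the $N$ new damaged lines at time $0$. The other $m-N$ crews repair the original lines in order of nondecreasing $X_i$. Feeder $i$ is then restored by time $\lceil mS_i/(m-N)\rceil$, so
$$H^{m,*}\le\Big(\frac m{m-N}+\varepsilon\Big)\sum_iS_i .$$
Since $N$ does not depend on $m$, the same averaging gives
$$\liminf_{m\to\infty}\mathrm{Rand}(m)\ge\frac{\pi+1-2\varepsilon}{1+\varepsilon}.$$
Let $\varepsilon\to0$. Theorem 2 supplies the matching upper bound. ∎

## 6 Discussion

**Damage forecasts.** Suppose that the probability distribution of $D$ is known, with arbitrary correlations. Averaging Theorem 2 over $D$ shows that some deterministic ranking has expected harm at most $\max\{\pi,\pi+1-\frac2m\}$ times the expected minimal harm. Section 5 uses an explicit distribution, so even an exact forecast cannot bring the worst-case factor below $\pi$.

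**The role of the candidate set.** The conversion algorithm of [1] simply assigns the next damaged line of a list. With full damage information, it is equivalent to the $\rho$-factor dispatch rule. For rankings fixed in advance, the two ways of using a list are far apart: without the candidate restriction, even a random ranking loses $\Omega(n^{1/3})$ with one crew.

To see this, take $R\ge2$ feeders of $R^2$ lines. Damage one uniformly random feeder completely, and one uniformly random line on each of the others. For a fixed list, let $\beta_{ij}$ be the probability that a random line of feeder $i$ outranks a random line of feeder $j$. Since $\beta_{ij}+\beta_{ji}=1$, the expected harm is at least
$$\frac1R\sum_{i\ne j}R^2\beta_{ij}=\frac{R^2(R-1)}2 .$$
The minimal harm is at most $3R^2$, as in Proposition 3, and $n=R^3$.

**The examples.** Weights in [1] are strictly positive, while our examples contain zero weights. For a fixed ranking and damage set, the schedule does not depend on the weights, and there are finitely many rankings and damage sets. Replacing the zeros by small positive numbers therefore changes the ratios arbitrarily little. The networks of Section 5 are extremely large. They rule out a better guarantee over all networks, but they do not predict the ratio on a real feeder.

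## 7 Conclusion

We have determined how much the dispatch rule of Tan et al. loses on radial networks when its importance measure is fixed before the damage is known. For deterministic measures the worst-case ratio is $\Theta(1+\min\{n^{1/3},\sqrt{n/m},\sqrt h\})$. For randomized measures, their guarantees of $1$ for a single crew and $2$ for many crews become exactly $\pi$ and $\pi+1$.

We have not determined $\mathrm{Rand}(m)$ for any fixed $m\ge3$, or the leading constant in Theorem 1. It would also be useful to know how fast the best randomized ratio approaches $\pi$ as the network grows.
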